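\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\Pow}{\mathcal{P}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Analysis of Direct Adaptive Pole Placement Control under FE Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Glushchenko and Lastochkin on direct adaptive pole placement control of linear plants with a finitely exciting regressor. One scalar inequality replaces the Lyapunov analysis, and one differentiation replaces the chain of excitation results. Each parameter error is monotone and the tracking error is bounded. Both errors decay exponentially, at explicit rates, if the adaptive gain has a positive constant term or the reference has positive mean power. The original statement also admits the case in which neither holds. In that case its convergence claim is shown to be false unless the initial estimate is exact.
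\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} pole placement control (APPC) assigns the closed-loop poles of an unknown plant without requiring its uncertainty to be matched. Classical schemes rely on persistent excitation for exponential parameter convergence \cite{IS}. Laws with memory, such as concurrent learning \cite{CL}, need only {\it finite excitation} (FE).

In \cite{DREM} the dynamic regressor extension and mixing (DREM) procedure is introduced. It gives every parameter error its own scalar equation, and hence a monotone transient. In \cite{Kre} the extension used below is shown to preserve excitation. In \cite{ECC} DREM is combined with an integral memory, and the parameter error is analyzed before the tracking error. In \cite{PartI} the adaptive gain is made to grow with the squared norm of the controller regressor, so that adaptation dominates the coupling between the two errors. Glushchenko and Lastochkin \cite{GL} build a direct APPC scheme on this law. Their Theorem 1 is the subject of this paper.

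The existing proof has several layers. In \cite{GL} excitation is carried from signal to signal by a filtering lemma, an assumption on the filter pole, a result on DREM, integral estimates for a power of the mixed regressor, and two-sided bounds obtained under a growth condition. Stability is then taken from \cite{PartI}, which uses a corollary of the Kalman--Yakubovich--Popov (KYP) lemma. The most compact proof of this last step known to the author is in \cite[Appendix]{MIMO}. There the KYP equations supply a quadratic Lyapunov function, a square is completed, and separate differential inequalities are solved before and after the excitation time.

The contribution of this paper is as follows: 1) under FE, boundedness and the convergence estimate are read off from a single scalar inequality, \eqref{key}, with no Lyapunov function or KYP lemma; 2) excitation is transferred in one step, so that the assumption on the filter pole and the growth condition are dropped; 3) the rates are made explicit, and the one degenerate case in which the original convergence claim fails is identified. The controller is that of \cite{GL}, unchanged. The explicit formula for the parameter error is known \cite{DREM,MIMO}, and the check of the regression identities condenses the algebra of \cite[Appendix]{GL}.

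The problem is set in Section II and the results are stated in Section III. Section IV gives examples, and the Appendix contains all proofs.

\subsection{Notation}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The symbols $\sigma\{\cdot\}$, $\vecc(\cdot)$ and $\otimes$ denote the spectrum, column stacking and the Kronecker product. The adjugate satisfies $\adj\{X\}X=\det\{X\}I$ for every square $X$. The (lower) mean power of a signal $v$ is
\[
\Pow[v]=\liminf_{t\to\infty}\frac1t\int_0^t\|v(\tau)\|^2d\tau .
\]
The initial instant, called $t_r^+$ in \cite{GL}, is taken to be $0$.

\textbf{\emph{Definition 1.}} \emph{A signal $v$ is finitely exciting over $[0,t_e]$, written $v\in\FE$, if $\int_0^{t_e}vv^\T d\tau\ge\alpha I$ for some $\alpha>0$.}

\section{Problem Statement}

Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+Bu,\quad y=h^\T x,\quad x(0)=x_0,
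\end{equation}
where $A\in\R^{n\times n}$ and $B\in\R^n$ are unknown, $h\in\R^n$ is known, and $\Phi=[x^\T\;\;u]^\T$ is measured. The strict-feedback plants of \cite{GL} are of this form. The desired poles are the eigenvalues of a Hurwitz matrix $\Gamma\in\R^{n\times n}$, whose stability margin is
\[
a_\Gamma=-\max\{\operatorname{Re}s:\ s\in\sigma\{\Gamma\}\}>0 .
\]
As in \cite{GL}, it is assumed throughout that $(A,B)$ is controllable, $(\Gamma,h^\T)$ is observable and $\sigma\{A\}\cap\sigma\{\Gamma\}=\emptyset$. The ideal feedback is defined through a classical fact \cite{dSB}.

\textbf{\emph{Proposition 1.}} \emph{The equation
\begin{equation}\label{syl}
M\Gamma-AM=Bh^\T
\end{equation}
has exactly one solution $M$, and $M$ is nonsingular.}

\emph{For completeness, a proof is included in the Appendix.}

Put
\begin{equation}\label{ideal}
\begin{gathered}
K_x=h^\T M^{-1},\quad A_\Sigma=A+BK_x=M\Gamma M^{-1},\\
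K_r=-(h^\T A_\Sigma^{-1}B)^{-1},\quad \theta=[K_x\;\;K_r]^\T .
\end{gathered}
\end{equation}
Here, as in \cite{GL}, the definition of $K_r$ presupposes $h^\T A_\Sigma^{-1}B\ne0$. For a bounded, piecewise continuous reference $r$, the reference model and the control law are
\begin{gather}
\dot x_{ref}=A_\Sigma x_{ref}+BK_r r,\label{refm}\\
u=\hat\theta^\T\omega,\quad \omega=[x^\T\;\;r]^\T.\label{ctrl}
\end{gather}
The errors $e_{ref}=x-x_{ref}$ and $\tilde\theta=\hat\theta-\theta$ therefore obey
\begin{equation}\label{err}
\dot e_{ref}=A_\Sigma e_{ref}+B\tilde\theta^\T\omega .
\end{equation}

\textbf{\emph{Goal.}} \emph{For the adaptive law of \cite{GL} and $\Phi\in\FE$, show that each $|\tilde\theta_i|$ is nonincreasing and that $\xi=[e_{ref}^\T\;\;\tilde\theta^\T]^\T$ is bounded. Determine when, and how fast, $\xi$ decays exponentially.}

\section{Main Result}

The scheme of \cite{GL} is recalled first. Its constants $l,k,\sigma>0$ are arbitrary.

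\textbf{Step 1.} The measurements are filtered:
\begin{equation}\label{filt}
\begin{gathered}
\dot{\overline\Phi}=-l\overline\Phi+\Phi,\quad\overline\Phi(0)=0,\\
\overline\varphi=[\overline\Phi^\T\;\;e^{-lt}]^\T,\quad \overline z=x-l\overline x,
\end{gathered}
\end{equation}
where $\overline x$ consists of the first $n$ entries of $\overline\Phi$. They are then extended and mixed:
\begin{equation}\label{drem}
\begin{gathered}
G=\int_0^te^{-k(t-\tau)}\overline\varphi\,\overline\varphi^\T d\tau,\quad\varphi=\det\{G\},\\
[z_A\;\;z_B\;\;z_0]^\T=\adj\{G\}\int_0^te^{-k(t-\tau)}\overline\varphi\,\overline z^\T d\tau,
\end{gathered}
\end{equation}
with $z_A\in\R^{n\times n}$ and $z_B,z_0\in\R^n$.

\textbf{Step 2.} The signals $Y$ and $\Delta$ of \cite[(A1)--(A13)]{GL} are computed:
\begin{equation}\label{alg}
\begin{gathered}
S=\varphi\,\Gamma^\T\otimes I-I\otimes z_A,\quad \Delta_M=\det\{S\},\\
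\vecc(Y_M)=\adj\{S\}\vecc(z_Bh^\T),\\
\Delta_x=\det\{Y_M\},\quad R=\Delta_M\adj\{Y_M\},\\
\Delta_r=h^\T Y_M\Gamma^{-1}Rz_B,\quad Y_r=-\varphi\Delta_M\Delta_x,\\
D=\diag\{\Delta_xI_n,\Delta_r\},\quad\Delta=\det\{D\},\\
Y=\adj\{D\}[h^\T R\;\;Y_r]^\T .
\end{gathered}
\end{equation}
They are accumulated as
\begin{equation}\label{mem}
\Omega=\int_0^te^{-\sigma\tau}\Delta^2d\tau,\quad
\Upsilon=\int_0^te^{-\sigma\tau}\Delta Y\,d\tau .
\end{equation}
Only two properties of this construction are needed.

\textbf{\emph{Proposition 2.}} \emph{For any piecewise continuous input $u$, one has $\Upsilon=\Omega\theta$. If $\Phi\in\FE$ over $[0,t_e]$, then $\Omega(t)\ge\Omega(t_e)>0$ for $t\ge t_e$.}

\emph{The proof is given in the Appendix.}

Since $\lambda_{\max}(\omega\omega^\T)=\|\omega\|^2$, the adaptive law \cite[(21), (22)]{GL} reads
\begin{equation}\label{law}
\begin{gathered}
\dot{\hat\theta}=-\gamma\Omega(\Omega\hat\theta-\Upsilon),\\
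\gamma=\begin{cases}0,&\Omega=0,\\(\gamma_0\|\omega\|^2+\gamma_1)/\Omega^2,&\Omega\ne0.\end{cases}
\end{gathered}
\end{equation}
Solutions are absolutely continuous and satisfy the equations almost everywhere. As in \cite{GL}, the FE hypothesis concerns the closed-loop solution under consideration.

\textbf{\emph{Theorem 1.}} {\itshape Let $\gamma_0>0$, $\gamma_1\ge0$, and let a solution of \eqref{plant}--\eqref{law} have $\Phi\in\FE$ over $[0,t_e]$. Then it extends to all $t\ge0$, and, with
\begin{equation}\label{rate}
\lambda_*:=\gamma_1+\gamma_0\Pow[\omega]\ \ge\ \gamma_1+\gamma_0\Pow[r],
\end{equation}
the following hold:
\begin{enumerate}
\item $|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|$ for every $i$ and all $t_a\ge t_b\ge0$;
\item $\xi\in L_\infty$;
\item for each $\lambda\in(0,\lambda_*)$ there is $c$ such that, for $t\ge t_e$,
\begin{align*}
\|\tilde\theta(t)\|&\le ce^{-\lambda(t-t_e)}\|\tilde\theta(t_e)\|,\\
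\|\xi(t)\|&\le ce^{-\lambda(t-t_e)}\|\xi(t_e)\|\quad\text{if also }\lambda<a_\Gamma .
\end{align*}
\end{enumerate}
For given $t_e$ and $\lambda<\gamma_1+\gamma_0\Pow[r]$, the constant $c$ does not depend on the initial conditions or the excitation level.}

\emph{The proof is given in the Appendix.}

Items 1)--3) correspond to those of \cite[Theorem 1]{GL}, where $\gamma_0\ge1$ is required. Formula \eqref{rate} makes precise the proportional dependence of the rate on $\gamma_0$ and $\gamma_1$ that is stated there in words. The rate of $\xi$ is also limited by the reference model. Such a limit is already present in \cite[(A12)]{MIMO}, and Section IV shows that it cannot be removed.

Item 3) gives exponential convergence whenever $\gamma_1>0$ or $\Pow[r]>0$, in particular for every nonzero setpoint. The wording of \cite{GL} also admits $\gamma_1=\Pow[r]=0$, but there the claim is false.

\textbf{\emph{Proposition 3.}} \emph{Under the hypotheses of Theorem 1, let $\hat\theta(0)\ne\theta$. Then $\limsup_{t\to\infty}t^{-1}\ln\|\tilde\theta(t)\|=-\lambda_*$, and $\xi$ converges to zero exponentially if and only if $\gamma_1+\Pow[r]>0$.}

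\emph{The proof is given in the Appendix.}

If $\hat\theta(0)=\theta$, then $\tilde\theta\equiv0$ and convergence is immediate from \eqref{err}. Thus exponential convergence under FE is established in every case in which it is true.

\textbf{\emph{Remark 1.}} \emph{For a constant $r\ne0$ the state tends to $-A_\Sigma^{-1}BK_rr$, so}
\begin{equation}\label{const}
\lambda_*=\gamma_1+\gamma_0r^2\left(1+\|A_\Sigma^{-1}BK_r\|^2\right).
\end{equation}

\section{Numerical Examples}

The examples are computed by hand and play no part in the proofs. The experiment of \cite{GL} has $r=\gamma_0=1$, $\gamma_1=0$, $h=[1\;\;0]^\T$ and
\[
A=\begin{bmatrix}5&-2\\4&2\end{bmatrix},\quad
B=\begin{bmatrix}0\\2\end{bmatrix},\quad
\Gamma=\begin{bmatrix}-4&1\\-8&0\end{bmatrix}.
\]
Here $\theta=[11.25\;\;{-5.5}\;\;{-2}]^\T$, $a_\Gamma=2$, and the steady state is $[1\;\;2.5]^\T$. Under FE, \eqref{const} gives $\lambda_*=8.25$, and $\xi$ decays at every rate below $2$.

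To see that the degenerate case occurs, take $n=1$, $A=0$, $B=h=1$ and $\Gamma=-1$, so that $\theta=[-1\;\;1]^\T$. Let
\[
x_0=0,\quad\hat\theta(0)=[-1\;\;2]^\T,\quad r=e^{-t},\quad\gamma_0=1,\quad\gamma_1=0.
\]
Solve \eqref{plant}, \eqref{ctrl} together with $\dot{\tilde\theta}=-(\gamma_0\|\omega\|^2+\gamma_1)\tilde\theta$. Since $x(0)=0$ and $\dot x(0)=u(0)\ne0$, the continuous functions $x$ and $u$ are linearly independent on every interval $[0,t_e]$. Hence $\Phi\in\FE$ over each of them, and $\Omega(t)>0$ for $t>0$ by Proposition 2. So this trajectory solves \eqref{law}.

Along it, $\tilde\theta=[0\;\;\rho]^\T$ with $\rho(t)=\exp(-\int_0^t\|\omega\|^2d\tau)\in(0,1]$, and $\dot x=-x+(1+\rho)e^{-t}$. Therefore $0\le x\le2te^{-t}$ and $\int_0^\infty\|\omega\|^2d\tau\le3/2$, which gives
\[
\|\tilde\theta(t)\|\ge e^{-3/2}\quad\text{for all }t\ge0 .
\]
All hypotheses of \cite[Theorem 1]{GL} hold, yet $\xi$ does not tend to zero.

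Finally, change the initial values to $\hat\theta(0)=\theta$ and $x_{ref}(0)=1$. Again $\Phi\in\FE$, and $e_{ref}=-e^{-t}$ for all gains $\gamma_0,\gamma_1$. So no choice of gains guarantees a rate above $a_\Gamma=1$.

\section{Conclusion}

The analysis of the direct APPC scheme under FE was reduced to two facts. The memory $\Omega$ is positive once the excitation interval has passed. From then on, the input of the tracking error equation is bounded by a linear combination of $\|\tilde\theta\|$ and its rate of decrease. These facts give boundedness for every bounded reference, and exponential convergence when $\gamma_1+\Pow[r]>0$. The latter condition is necessary unless the initial estimate is exact.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

{\it Proof of Proposition 1.} The eigenvalues of $S_0=\Gamma^\T\otimes I-I\otimes A$ are differences of eigenvalues of $\Gamma$ and $A$. So $S_0$ is nonsingular, and \eqref{syl}, which reads $S_0\vecc(M)=\vecc(Bh^\T)$, has a unique solution.

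Let $Mv=0$. Write \eqref{syl} as $(sI-A)M-M(sI-\Gamma)=Bh^\T$ and multiply it on the right by $\adj\{sI-\Gamma\}v$. This gives $(sI-A)w(s)=Bq(s)$, where $w=M\adj\{sI-\Gamma\}v$ and $q=h^\T\adj\{sI-\Gamma\}v$ are polynomials of degree less than $n$. Their coefficients satisfy $q_jB=w_{j-1}-Aw_j$, so $\sum_{j\ge0}q_jA^jB$ telescopes to zero. Controllability forces $q\equiv0$. Then $h^\T(sI-\Gamma)^{-1}v\equiv0$, and observability forces $v=0$. \hfill$\blacksquare$

\medskip
{\it Proof of Proposition 2.} By \eqref{plant} and \eqref{filt}, the signal $\delta=\overline z-[A\;\;B]\overline\Phi$ satisfies $\dot\delta=-l\delta$, $\delta(0)=x_0$. Hence $\overline z=[A\;\;B\;\;x_0]\overline\varphi$, and \eqref{drem} yields $z_A=\varphi A$, $z_B=\varphi B$. Substituting these into \eqref{alg} and using \eqref{syl}, \eqref{ideal}, one finds in turn
\begin{equation}\label{ids}
\begin{gathered}
S=\varphi S_0,\quad Y_M=\Delta_MM,\quad R=\Delta_xM^{-1},\\
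h^\T R=\Delta_xK_x,\\
\Delta_r=\varphi\Delta_M\Delta_x\,h^\T A_\Sigma^{-1}B=Y_r/K_r .
\end{gathered}
\end{equation}
(The third identity is $RM=\adj\{Y_M\}Y_M=\Delta_xI$.) Thus $Y=\adj\{D\}D\theta=\Delta\theta$, and so $\Upsilon=\Omega\theta$. By \eqref{ids}, if $\varphi\ne0$, then $\Delta_M$, $\Delta_x$, $\Delta_r$ and $\Delta$ are all nonzero.

Now let $\Phi\in\FE$ and let $[v^\T\;\;v_0]^\T$ lie in the kernel of $G(t_e)$. By \eqref{drem},
\[
v^\T\overline\Phi(t)+v_0e^{-lt}=0\quad\text{on }[0,t_e].
\]
Applying $\frac{d}{dt}+l$ gives $v^\T\Phi=0$ almost everywhere on $[0,t_e]$. So $v=0$, and then $v_0=0$. Therefore $\varphi(t_e)\ne0$ and $\Delta(t_e)\ne0$. As $\Delta$ is continuous, $\Omega(t_e)>0$, and $\Omega$ is nondecreasing by \eqref{mem}. \hfill$\blacksquare$

\medskip
{\it Proof of Theorem 1.} Put $g=\gamma\Omega^2$, so that $0\le g\le\gamma_0\|\omega\|^2+\gamma_1$. By Proposition 2 the upper bound is attained for $t\ge t_e$, and \eqref{law} becomes $\dot{\tilde\theta}=-g\tilde\theta$. Hence
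\begin{equation}\label{sol}
\tilde\theta(t)=\tilde\theta(0)\exp\Big(-\int_0^tg\,d\tau\Big),
\end{equation}
which proves 1). In particular $\hat\theta$ is bounded, so \eqref{plant}, \eqref{ctrl} is a linear equation for $x$ with bounded coefficients and bounded forcing. Neither $x$ nor the filter states can then escape in finite time. As the closed-loop equations are smooth in the state where $\Omega>0$, the solution extends to all $t\ge0$.

Let $\lambda=0$ or $0<\lambda<\lambda_*$, and put
\[
N=\sup_{t\ge t_e}\exp\int_{t_e}^t(\lambda-g)\,d\tau .
\]
Then $N<\infty$, because $g\ge0$ and $\liminf_{t\to\infty}t^{-1}\int_{t_e}^tg\,d\tau=\lambda_*$. By \eqref{sol},
\begin{equation}\label{par}
\|\tilde\theta(t)\|\le Ne^{-\lambda(t-t_e)}\|\tilde\theta(t_e)\|,\quad t\ge t_e .
\end{equation}

Suppose also that $\lambda<a_\Gamma$, and fix $a\in(\lambda,a_\Gamma)$. As $A_\Sigma$ is similar to $\Gamma$, there is $m$ with $\|e^{A_\Sigma t}\|\le me^{-at}$ for $t\ge0$. Put
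\[
f(t)=e^{a(t-t_e)}\|\tilde\theta(t)\|,\quad\beta=a+\frac1{4\gamma_0}.
\]
For $t\ge t_e$ one has $\dot f=(a-g)f$ and $\|\omega\|\le\gamma_0\|\omega\|^2+\frac1{4\gamma_0}\le\beta+g-a$. Therefore
\begin{equation}\label{key}
\boxed{\,f\|\omega\|\le\beta f-\dot f.\,}
\end{equation}
Variation of constants in \eqref{err}, followed by \eqref{key}, gives
\begin{align*}
&e^{a(t-t_e)}\|e_{ref}(t)\|\le m\|e_{ref}(t_e)\|+m\|B\|\int_{t_e}^tf\|\omega\|\,d\tau\\
&\qquad\le m\|e_{ref}(t_e)\|+m\|B\|\Big(f(t_e)+\beta\int_{t_e}^tf\,d\tau\Big).
\end{align*}
By \eqref{par}, the last integral is at most $Nf(t_e)e^{(a-\lambda)(t-t_e)}/(a-\lambda)$. Hence, for $t\ge t_e$,
\begin{equation}\label{track}
\begin{gathered}
\|e_{ref}(t)\|\le c_1e^{-\lambda(t-t_e)}\|\xi(t_e)\|,\\
c_1=m+m\|B\|\Big(1+\frac{\beta N}{a-\lambda}\Big).
\end{gathered}
\end{equation}

With $\lambda=0$, estimates \eqref{par} and \eqref{track} prove 2), since $\xi$ is continuous on $[0,t_e]$. With $\lambda>0$ they prove 3). Finally, if $\lambda<\gamma_1+\gamma_0\Pow[r]$, then replacing $g$ by its lower bound $\gamma_1+\gamma_0r^2$ gives a finite bound for $N$ that depends only on $\lambda$, $\gamma_0$, $\gamma_1$, $r$ and $t_e$. \hfill$\blacksquare$

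\medskip
{\it Proof of Proposition 3.} The value of the exponent follows from \eqref{sol}, and sufficiency follows from Theorem 1. Conversely, let $\xi$ decay exponentially. Then $\lambda_*>0$ and $e_{ref}$ is square integrable. Young's convolution inequality applied to \eqref{refm}, together with $x=x_{ref}+e_{ref}$, gives a constant $c_2$ with
\[
\int_0^t\|\omega\|^2d\tau\le c_2\Big(1+\int_0^tr^2d\tau\Big)\quad\text{for all }t\ge0 .
\]
So $0<\lambda_*\le\gamma_1+\gamma_0c_2\Pow[r]$, whence $\gamma_1+\Pow[r]>0$. \hfill$\blacksquare$

\end{document}
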